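# Majority Vote is Mini-Batching: A Short Convergence Proof for signSGD

Claude

*Autonomous unpublished manuscript*

## Abstract

signSGD with majority vote trains a model on $M$ workers while sending one bit per coordinate in each direction. Bernstein, Wang, Azizzadenesheli and Anandkumar (2018) proved that it converges on smooth non-convex problems, and that under symmetric unimodal noise the vote divides the noise term by $\sqrt M$. We give a short, self-contained proof. One integral shows that a sign bit, suitably rescaled, is an *unbiased* gradient estimate with at most three times the original variance. The vote is therefore the sign of an ordinary mini-batch average, and the single-worker argument applies to it unchanged. The proof uses no tail inequality and no case analysis on the signal-to-noise ratio. It covers ties, and its constants are at least as good as the original ones. We also give a short proof of the companion theorem for Signum.

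## 1. Introduction

When a large model is trained on many machines, exchanging gradients can cost more than computing them. Bernstein et al. (2018) analysed a drastic remedy, which is to keep only the sign of each coordinate. Their three algorithms all take steps

$$x_{k+1}=x_k-\delta_k\operatorname{sign}(v_k),\tag{1}$$

and differ in the choice of $v_k$. Below, $\tilde g_k$ is a mini-batch gradient at $x_k$.

> **Algorithm 1 (signSGD).** Take $v_k=\tilde g_k$.
>
> **Algorithm 2 (Signum).** Set $m_0=0$ and $m_{k+1}=\beta m_k+(1-\beta)\tilde g_k$. Take $v_k=m_{k+1}$.
>
> **Algorithm 3 (majority vote).** Each of $M$ workers draws an independent mini-batch gradient $\tilde g_k^{(j)}$. Take $v_k=\frac1M\sum_{j=1}^M\operatorname{sign}(\tilde g_k^{(j)})$.

We regard their theorem on majority vote as the main result, since it contains their single-worker theorem as the case $M=1$. Its proof estimates the probability that one worker is wrong, and then the probability that half of the workers are wrong.

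We avoid both estimates and work with means and variances. Following the sign of an unbiased estimate costs at most one standard deviation of progress. Under symmetric unimodal noise, the vote tally is itself an unbiased estimate up to a positive factor, and the sign ignores that factor.

We prove all three theorems of Bernstein et al. at full strength. The principal simplification concerns majority vote. The case $M=1$ on its own already follows quickly from an inequality of Naganuma et al. (2026). Our argument for that case uses a pointwise variant of their inequality, and we claim no further gain in simplicity there.

## 2. Related Work

**One worker:** Bernstein et al. (2018) bound the probability of a wrong sign by Markov's inequality. Later analyses, such as Jiang et al. (2025), bound the lost progress directly by twice the $\ell_1$ estimation error. Naganuma et al. (2026, Lemma 3.1) remove the factor two for unbiased estimates, in any norm.

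**Majority vote with general noise:** the original proof splits on the signal-to-noise ratio, applies Cantelli's inequality, and appeals to the decoding of repetition codes. Paz et al. (2026, Lemma 5.1) use instead the deterministic fact that a wrong majority requires many wrong workers. We use the adversary-free case of that fact. It costs a factor two, which the sharper single-worker inequality pays for exactly.

**Majority vote with symmetric unimodal noise:** the original proof, extended to faulty workers by Bernstein et al. (2019), combines Gauss's inequality with Cantelli's inequality for a binomial variable. Let $\mu$ be the mean of a vote, oriented so that $+1$ is correct, and let $S$ be the signal-to-noise ratio. The closing computation of that proof amounts to $\mu\ge S/\sqrt{S^2+4}$. Mengoli et al. (2025, Lemma 3.6) state this bound explicitly, and also derive it from the two branches of Gauss's inequality. Safaryan and Richtárik (2021) prove $\mu\ge S/(S+\sqrt3)$ and treat the vote by Hoeffding's inequality. For odd $M$, Chen et al. (2020) identify the vote with the sign of a median, whose variance must then be bounded.

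Our Lemma B.1 is equivalent to $\mu\ge S/\sqrt{S^2+3}$. Our contribution is to prove it in one step and to read it as a variance bound, which makes a separate analysis of the vote unnecessary. The device of comparing a concave distribution function with a straight line goes back to Gauss (1823); see Pukelsheim (1994). Table 1 compares the two routes.

*Table 1. Ingredients of the $\sqrt M$ speedup, beyond those of the single-worker proof.*

| Step | Bernstein et al. (2018) | This paper |
|---|---|---|
| One vote | Gauss's inequality, quoted, with two branches | One integral, evaluated in full |
| $M$ votes | Cantelli's inequality for a binomial tail, then AM–GM | The single-worker lemma again |
| Joining the two | A separate computation on each branch | Nothing needed |

**Momentum:** splitting the momentum error into drift and martingale noise appears in Bernstein et al. (2018), and in recursive form in Cutkosky and Mehta (2020). Sun et al. (2023) and Jiang et al. (2025) analyse Signum with small batches. We use the same split, and sum the recursions without solving them. Balles et al. (2020) observed that separable smoothness implies $\ell_\infty$ smoothness. Lemma C.1 proves the version we need.

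## 3. Convergence Analysis for One Worker

Let $f:\mathbb R^d\to\mathbb R$ be differentiable with gradient $g$. Fix $x_0$, and write $f_k=f(x_k)$ and $g_k=g(x_k)$. The assumptions are those of Bernstein et al.

**Assumption 1 (Lower bound).** $f(x)\ge f_*$ for every $x$.

**Assumption 2 (Smoothness).** There is a non-zero vector $\vec L$ with non-negative entries such that, for all $x,y$,

$$\big|f(y)-f(x)-g(x)^T(y-x)\big|\le\frac12\sum_iL_i(y_i-x_i)^2 .$$

**Assumption 3 (Variance).** Each oracle call at $x$ returns a fresh independent sample with mean $g(x)$, whose $i$th coordinate has variance at most $\sigma_i^2$. We write $\vec\sigma=(\sigma_1,\dots,\sigma_d)$, with each $\sigma_i\ge0$.

All workers query the same oracle. A mini-batch gradient averages $n_k$ calls, so given the past its $i$th coordinate has variance at most $\sigma_i^2/n_k$. The value $\operatorname{sign}(0)$ may be any fixed number in $[-1,1]$. Ties may thus be broken in either direction or treated as abstentions.

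The first two theorems use the schedule

$$\delta_k=\frac1{\sqrt{\|\vec L\|_1K}},\qquad n_k=K\qquad(0\le k<K),\tag{2}$$

under which each worker makes $N=K^2$ oracle calls. Their conclusions have the form

$$\left(\mathbb E\,\frac1K\sum_{k=0}^{K-1}\|g_k\|_1\right)^{2}\le\frac1{\sqrt N}\left[\sqrt{\|\vec L\|_1}\Big(f_0-f_*+\frac12\Big)+c\,\|\vec\sigma\|_1\right]^2.\tag{3}$$

> **Theorem 1 (Rate of signSGD).** Under Assumptions 1–3, Algorithm 1 with schedule (2) satisfies (3) with $c=1$.

The original statement has $c=2$. The proof is in Appendix A. It tracks the quantity

$$\ell(g,v)=|g|-g\operatorname{sign}(v)\ \ge 0\qquad(g,v\in\mathbb R),$$

which is the first-order progress lost in one coordinate by following the sign of $v$ in place of the sign of $g$. The one fact needed is that a random variable $V$ with mean $g$ satisfies $\mathbb E\,\ell(g,V)\le\sqrt{\operatorname{Var}V}$.

## 4. Majority Rule: a Mini-Batch of Sign Bits

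A real random variable $\xi$ is *symmetric unimodal* if $\xi$ and $-\xi$ have the same law, and its distribution function is convex on $(-\infty,0)$ and concave on $(0,\infty)$. An atom at zero is allowed.

> **Theorem 2 (Rate of majority vote).** Under Assumptions 1–3, run Algorithm 3 with schedule (2) and any number $M\ge1$ of workers.
>
> **(a)** The bound (3) holds with $c=2$.
>
> **(b)** If every coordinate of a worker's mini-batch noise is symmetric unimodal, then (3) holds with $c=\sqrt{3/M}$.

The original statement has $c=2$ in (a) and $c=2/\sqrt M$ in (b). The proof is in Appendix B.

For (a), the majority never loses more than twice what the average worker loses. For (b), consider a coordinate with true gradient $g\ne0$ and worker estimates $X_1,\dots,X_M$. We find a number $\lambda>0$ such that $\lambda\operatorname{sign}(X_j)$ has mean $g$ and variance at most $3\operatorname{Var}X_j$. Since

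$$\operatorname{sign}\Big(\sum_j\operatorname{sign}X_j\Big)=\operatorname{sign}\Big(\frac1M\sum_j\lambda\operatorname{sign}X_j\Big),$$

the server is running signSGD on a mini-batch of $M$ unbiased estimates.

**Remark 1:** the factor $\lambda$ depends on the point, the coordinate and the noise law. It appears only in the analysis, and no machine needs to know it.

**Remark 2:** as in the original proof, the hypothesis in (b) is placed on the mini-batch noise. It holds whenever it holds for single oracle calls, because a sum of independent symmetric unimodal variables is symmetric unimodal (Wintner, 1938).

## 5. Extending the Argument to Signum

> **Theorem 3 (Rate of Signum).** Let Assumptions 1–3 hold. Let $\delta>0$ and $0<\beta<1$, and let $C$ be a positive integer with $\beta^{C+1}\le\frac12$. Run Algorithm 2 with
> $$\delta_k=\frac{\delta}{\sqrt{k+1}},\qquad n_k=k+1,$$
> except that for $k<C$ the step uses $v_k=\tilde g_k$ while the momentum accumulates. For $K\ge2C$, with $N=K(K+1)/2$ oracle calls,
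> $$\left(\mathbb E\,\frac1{K-C}\sum_{k=C}^{K-1}\|g_k\|_1\right)^2\le\frac4{\sqrt N}\left[\frac{\mathbb Ef_C-f_*}{\delta}+(1+\log N)\left(\frac{8\delta\|\vec L\|_1}{1-\beta}+4\sqrt{1-\beta}\,\|\vec\sigma\|_1\right)\right]^2.$$

This is the original bound with explicit constants. We write $\mathbb Ef_C$ because the warmup is random. The proof is in Appendix C.

**Remark 1:** the original warmup length satisfies $\beta^{C+1}\le\frac12$ and a second condition, which serves to bound the momentum noise at each individual step. We bound only the sum over steps, so the second condition is not needed.

**Remark 2:** the original proof controls gradient drift by asserting that the positive part of the Hessian is dominated by $\operatorname{diag}(\vec L)$. Assumption 2 does not imply this. It holds for $f(x)=4x_1x_2$ with $\vec L=(1,16)$, yet every entry of the positive part of the Hessian equals $2$. The drift bound itself is correct, and Lemma C.1 proves it without second derivatives.

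## 6. Discussion

The factor three in the variance of a rescaled sign bit cannot be lowered. For noise uniform on $[-a,a]$ and $0<g<a$, unbiasedness forces $\lambda=a$. The rescaled bit then has variance $a^2-g^2$, against $a^2/3$ for the noise, and the ratio tends to three as $g\to0$.

This is the constant in the classical result that, for symmetric unimodal densities, the sign test has asymptotic efficiency at least $1/3$ relative to the $t$-test (Hodges and Lehmann, 1956). Lemma B.1 is a counterpart that holds at every signal strength. In terms of our bounds, $3M$ workers sending one bit per coordinate receive the same guarantee as signSGD applied to the full-precision average of $M$ workers.

## 7. Conclusion

All three convergence theorems follow from one pointwise inequality for the sign function and a telescoping sum. The $\sqrt M$ speedup of majority vote needs one further integral, after which it is the usual variance reduction from averaging. Signum needs a drift bound and two linear recursions.

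## A. Proving the rate for one worker

**Lemma A.1 (Cost of a sign).** For all real $g$ and $v$,

$$\ell(g,v)\le|v-g|-(v-g)\operatorname{sign}(g).$$

In particular $\ell(g,v)\le2|v-g|$. If $V$ has mean $g$, then $\mathbb E\,\ell(g,V)\le\sqrt{\operatorname{Var}V}$.

*Proof.* Since $v(\operatorname{sign}v-\operatorname{sign}g)\ge0$,

$$\ell(g,v)=-g(\operatorname{sign}v-\operatorname{sign}g)\le(v-g)(\operatorname{sign}v-\operatorname{sign}g)\le|v-g|-(v-g)\operatorname{sign}g .$$

If $V$ has mean $g$, the last term has mean zero and $\mathbb E|V-g|\le\sqrt{\operatorname{Var}V}$. ∎

For any method of the form (1), put

$$\ell_k=\sum_i\ell(g_{k,i},v_{k,i})=\|g_k\|_1-g_k^T\operatorname{sign}(v_k).$$

**Lemma A.2 (Telescoping).** Under Assumptions 1 and 2, for $0\le C<K$,

$$\sum_{k=C}^{K-1}\delta_k\,\mathbb E\|g_k\|_1\le\mathbb Ef_C-f_*+\sum_{k=C}^{K-1}\Big(\delta_k\,\mathbb E\ell_k+\tfrac12\delta_k^2\|\vec L\|_1\Big).\tag{4}$$

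With schedule (2), the bound (3) holds whenever $\mathbb E\ell_k\le c\|\vec\sigma\|_1/\sqrt K$ for all $k<K$.

*Proof.* Assumption 2 gives

$$f_{k+1}\le f_k-\delta_k\big(\|g_k\|_1-\ell_k\big)+\tfrac12\delta_k^2\|\vec L\|_1 .$$

Sum over $k$, use $f_K\ge f_*$, and take expectations to obtain (4). For the second claim, take $C=0$ and divide by $K\delta_0=\sqrt{K/\|\vec L\|_1}$:

$$\mathbb E\,\frac1K\sum_{k<K}\|g_k\|_1\le\frac1{\sqrt K}\left[\sqrt{\|\vec L\|_1}\Big(f_0-f_*+\frac12\Big)+c\|\vec\sigma\|_1\right].$$

Square both sides and use $K=\sqrt N$. ∎

*Proof of Theorem 1.* Given the past, $\tilde g_{k,i}$ has mean $g_{k,i}$ and variance at most $\sigma_i^2/K$. Lemma A.1 gives $\mathbb E\ell_k\le\|\vec\sigma\|_1/\sqrt K$, so Lemma A.2 applies with $c=1$. ∎

## B. Proving the rate of majority vote

Fix a step $k$ and a coordinate $i$, and condition on the past. The workers' estimates $X_1,\dots,X_M$ are independent and identically distributed, with mean $g=g_{k,i}$ and variance at most $\tau^2$, where $\tau=\sigma_i/\sqrt K$. Put

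$$Y=v_{k,i}=\frac1M\sum_j\operatorname{sign}X_j .$$

By Lemma A.2, it suffices to prove $\mathbb E\,\ell(g,Y)\le c\tau$.

If $g=0$ the loss vanishes. If $g<0$ we may negate $g$, the $X_j$ and the value of $\operatorname{sign}(0)$, which leaves the loss unchanged. So assume $g>0$.

*Proof of Theorem 2(a).* Every $y\le1$ satisfies $1-\operatorname{sign}y\le2(1-y)$, since the left side is $0$ for $y>0$ and at most $2$ for $y\le0$. Hence

$$\ell(g,Y)\le2g(1-Y)=\frac2M\sum_j\ell(g,X_j).$$

By Lemma A.1, the right side has expectation at most $2\tau$. ∎

**Lemma B.1 (A rescaled sign bit is an unbiased estimate).** Let $X=g+\xi$, where $g>0$ and $\xi$ is symmetric unimodal with $\mathbb E\xi^2\le\tau^2$. Then for some $\lambda>0$, the variable $\lambda\operatorname{sign}X$ has mean $g$ and variance at most $3\tau^2$.

*Proof.* The function $F(t)=\mathbb P(|\xi|\le t)=2\,\mathbb P(\xi\le t)-1$ is non-negative and concave on $[0,\infty)$. So on $(0,\infty)$ it is continuous and $F(t)/t$ is non-increasing. Writing $\mu=F(g)$, we get

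$$gF(t)\le\mu t\qquad(t\ge g).$$

In particular $\mu>0$, because $F(t)\to1$. Square this inequality and integrate against $dF$:

$$\mu^2\tau^2\ \ge\ \int_g^\infty(\mu t)^2\,dF(t)\ \ge\ g^2\int_g^\infty F(t)^2\,dF(t)\ =\ \frac{g^2(1-\mu^3)}3\ \ge\ \frac{g^2(1-\mu^2)}3 .$$

By continuity of $F$, we have $X\ne0$ almost surely. By symmetry, $\operatorname{sign}X$ has mean $1-2\,\mathbb P(\xi<-g)=\mu$, and hence variance $1-\mu^2$. With $\lambda=g/\mu$, the variable $\lambda\operatorname{sign}X$ has mean $g$ and variance $g^2(1-\mu^2)/\mu^2\le3\tau^2$. ∎

*Proof of Theorem 2(b).* By Lemma B.1 and independence, $\lambda Y$ has mean $g$ and variance at most $3\tau^2/M$. It has the same sign as $Y$, so Lemma A.1 gives

$$\mathbb E\,\ell(g,Y)=\mathbb E\,\ell(g,\lambda Y)\le\tau\sqrt{3/M}.\qquad∎$$

## C. Proving the rate of Signum

**Lemma C.1 (Gradient drift).** Under Assumption 2, for all $x,y$,

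$$\|g(y)-g(x)\|_1\le2\|\vec L\|_1\|y-x\|_\infty .$$

*Proof.* We may assume $r=\|y-x\|_\infty>0$. Let $Q$ be the axis-parallel cube of side $r$ centred at $(x+y)/2$. Every point of $Q$ is within $\ell_\infty$ distance $r$ of both $x$ and $y$. So on $Q$, the tangent planes of $f$ at $x$ and at $y$ are each within $\frac12\|\vec L\|_1r^2$ of $f$.

Their difference is an affine function with gradient $g(y)-g(x)$, bounded in absolute value by $\|\vec L\|_1r^2$ on $Q$. Its maximum minus its minimum on $Q$ equals $r\|g(y)-g(x)\|_1$, which is therefore at most $2\|\vec L\|_1r^2$. ∎

*Proof of Theorem 3.* Put $a_k=1-\beta^{k+1}$ and $H=\sum_{k<K}\frac1{k+1}$, so that $\sum_{k<K}\delta_k^2=\delta^2H$. Define the drift $b_k$ and the noise $z_k$ by

$$b_0=0,\qquad b_k=\beta b_{k-1}+\beta a_{k-1}(g_{k-1}-g_k),$$

$$z_{-1}=0,\qquad z_k=\beta z_{k-1}+(1-\beta)(\tilde g_k-g_k).$$

Since $a_k=\beta a_{k-1}+1-\beta$, induction gives $m_{k+1}=a_kg_k+b_k+z_k$. For $k\ge C$ we have $a_k\ge\frac12$, and $v_k$ has the same signs as $m_{k+1}/a_k$. Lemma A.1 then gives

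$$\ell_k\le2\,\|m_{k+1}/a_k-g_k\|_1\le4\|b_k\|_1+4\|z_k\|_1 .\tag{5}$$

*Drift.* Every step, including those of the warmup, satisfies $\|x_k-x_{k-1}\|_\infty\le\delta_{k-1}$. Lemma C.1 and $\delta_k\le\delta_{k-1}$ give

$$\delta_k\|b_k\|_1\le\beta\,\delta_{k-1}\|b_{k-1}\|_1+2\beta\|\vec L\|_1\delta_{k-1}^2 .$$

Summing over $1\le k<K$ and rearranging,

$$\sum_{k<K}\delta_k\|b_k\|_1\le\frac{2\beta}{1-\beta}\|\vec L\|_1\delta^2H.\tag{6}$$

*Noise.* The error $\tilde g_k-g_k$ has mean zero given the past, so

$$\mathbb Ez_{k,i}^2\le\beta^2\,\mathbb Ez_{k-1,i}^2+\frac{(1-\beta)^2\sigma_i^2}{k+1}.$$

Summing and rearranging gives

$$\sum_{k<K}\mathbb Ez_{k,i}^2\le\frac{(1-\beta)^2}{1-\beta^2}\,\sigma_i^2H\le(1-\beta)\sigma_i^2H .$$

By the Cauchy–Schwarz inequality in each coordinate,

$$\sum_{k<K}\delta_k\,\mathbb E\|z_k\|_1\le\sum_i\Big(\delta^2H\sum_{k<K}\mathbb Ez_{k,i}^2\Big)^{1/2}\le\delta H\sqrt{1-\beta}\,\|\vec\sigma\|_1.\tag{7}$$

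Insert (5)–(7) into (4). Use $\delta_k\ge\delta/\sqrt K$ on the left and $\frac12+\frac{8\beta}{1-\beta}\le\frac8{1-\beta}$ on the right:

$$\mathbb E\,\frac1{K-C}\sum_{k=C}^{K-1}\|g_k\|_1\le\frac{\sqrt K}{K-C}\left[\frac{\mathbb Ef_C-f_*}\delta+H\left(\frac{8\delta\|\vec L\|_1}{1-\beta}+4\sqrt{1-\beta}\,\|\vec\sigma\|_1\right)\right].$$

Finally, $K\le N\le K^2$ and $K\ge2C$ give $H\le1+\log N$ and $K/(K-C)^2\le4/\sqrt N$. Squaring completes the proof. ∎
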